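# Complete descriptions of two-layer cutset polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raack and Koster described a cardinality constrained packing polytope by $\{0,\frac12\}$-cuts in the case of three packing rows with equal right hand sides. For any number of rows, we determine the matrices for which these cuts give a complete description for all right hand sides. They are exactly those that avoid four configurations of at most four columns. Among matrices with a column of length at least five, we also determine those for which rank one mixed integer rounding inequalities suffice for all right hand sides. In all the positive cases, linear optimization takes polynomial time.

**Keywords:** *packing integer programs, cutset inequalities, $\{0,\frac12\}$-cuts, split closure*

## 1 Introduction

Fix a 0-1 matrix $A$ with row set $M=\{1,\dots,m\}$, $m\ge2$, whose columns are nonzero, distinct, and include all unit vectors. Let $\bar\ell$ be the largest number of ones in a column, and let $\mathcal E$ be the family of supports of the non-unit columns. We write $123$ for $\{1,2,3\}$ and $x(I)$ for $\sum_{i\in I}x_i$. *Right hand sides* are always $b\in\mathbb Z_+^m$ and $b_0\in\mathbb Z_+$.

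We use variables $x_i$ for the unit columns, $y_S$ for $S\in\mathcal E$, and slacks $u_i$ and $z$. The cardinality and packing constraints are

$$R_0:\quad x(M)+\sum_{|S|\text{ odd}}y_S-z=b_0,\qquad\qquad R_i:\quad x_i+u_i+\sum_{S\ni i}y_S=b_i\quad(i\in M).$$

Let $L$ be the polytope of nonnegative solutions $v=(x,y,u,z)$, and let $P$ be the convex hull of its integer points. We write $R(I)$ for the sum of the equations $R_i$, $i\in I$. With $\omega_S:=2\lfloor |S|/2\rfloor$ and $c:=b(M)-b_0$, the equation $R(M)-R_0$ reads

$$R_*:\quad z+u(M)+\sum_S\omega_Sy_S=c.$$

**Two-layer cuts.** Raack and Koster [12] introduced $P$ to model a cut in a two-layer network. Rows are physical links, columns are light-paths, and only the odd columns carry traffic across the cut. Their inequalities have the following form. Take an integer combination $\alpha v=\beta$ of the equations and a *modulus* $q\ge2$ with $r:=\beta\bmod q\neq0$. With $\rho_j:=\alpha_j\bmod q$, the mixed integer rounding (MIR) inequality is

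$$\sum_j\min\Big\{\frac{\rho_j}{r},\frac{q-\rho_j}{q-r}\Big\}\,v_j\ge1.\tag{1}$$

It is unchanged if the equation is negated. For $q=2$ it says that the variables with odd coefficients sum to at least 1. These *parity inequalities* are the $\{0,\frac12\}$-Chvátal-Gomory cuts. All of them arise from the equations $R(I)-\varepsilon R_0$ with $I\subseteq M$ and $\varepsilon\in\{0,1\}$. Let $L_{1/2}$ be the set of points of $L$ that satisfy them.

For an integer vector $\pi$, put $L^\pi:=\operatorname{conv}\{v\in L:\pi v\in\mathbb Z\}$. The *split closure* $L_s:=\bigcap_\pi L^\pi$ is also the closure under all rank one MIR inequalities [11, 6]. Thus $P\subseteq L_s\subseteq L_{1/2}$.

**Earlier work.** Optimizing over $P$ is strongly $\mathcal{NP}$-hard [12]. That paper records $P=L_{1/2}$ for $\bar\ell\le2$, and states it for $m=3$ with $b_1=b_2=b_3$ (Theorem 3.9, proof omitted there). The first case follows from the theorem of Edmonds and Johnson [9], [13, Chapter 36]:

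> If every column of an integer matrix $D$ has $\ell_1$-norm at most 2 and $g$ is integral, then the parity inequalities of the sums of rows give the integer hull of $\{v\ge0:Dv=g\}$. Optimization over this hull takes polynomial time.

Other classes with Chvátal rank at most one appear in [10, 2]. Del Pia [7] recently disproved a conjectured excluded minor characterization of this property for totally half-modular matrices.

**Results.** Our main result, Theorem 3.5, says that $P=L_{1/2}$ holds for all right hand sides if and only if $\mathcal E$ contains none of the following:

- **(F1)** a set with at least four elements;
- **(F2)** a triple and a set disjoint from it;
- **(F3)** a triple $T$ and sets $S_1,S_2$ such that $S_1\cap T$ and $S_2\cap T$ are different singletons;
- **(F4)** all four triples of a four-element set.

None of these fits into three rows, so we recover Theorem 3.9 of [12], now for arbitrary right hand sides. Theorem 3.7 gives the corresponding characterization of $P=L_s$ when $\bar\ell\ge5$.

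**Basic observations.** Allowing a renumbering of the rows, we call $\mathcal E$

- a *star* if $\bar\ell\le3$ and every member contains 1;
- a *two-row family* if every member has at most one element outside $\{1,2\}$;
- *exceptional* if $m\geq4$ and $\mathcal E\subseteq\{123,124,134,14,23\}$;
- a *cluster* if it is nonempty and $\omega_S=\omega_{S'}$, $|S\setminus S'|\le1$ for all $S,S'\in\mathcal E$.

**Lemma 1.1.** *Suppose $|S\setminus S'|\le1$ for all members of a nonempty family. Then there is a set $C$ such that either all members have the form $C$ or $C+i$, or all have the form $C$ or $C-i$.*

*Proof.* If two sizes occur, they differ by one and each smaller member lies in each larger one. If there is only one larger member, take it as $C$. Otherwise the smaller member is the intersection of two larger ones, hence unique, and we take it as $C$.

Now let all sizes be equal, and let $D+a$ and $D+a'$ be two members. A member not containing $D$ has the form $D+a+a'-f$ with $f\in D$. A member not contained in $D+a+a'$ therefore has the form $D+e$. These two kinds cannot both occur, as the second minus the first is $\{e,f\}$. Take $C=D$ or $C=D+a+a'$. □

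**Lemma 1.2.** *If $\mathcal E$ avoids* (F1)–(F4)*, then $\bar\ell\le2$, or $\mathcal E$ is a star, a two-row family, or exceptional.*

*Proof.* Let $\bar\ell=3$ and assume that $\mathcal E$ is not a star. By (F2) and (F3), each triple $T$ has an *apex* $a\in T$ such that every member contains $a$ or $T-a$. A member that meets $T$ in one element meets it in the apex. If $123$ is the only triple and has apex 1, then $\mathcal E$ is a two-row family. So assume there are several triples.

If two triples met only in $a$, a member avoiding $a$ would have at least four elements. Hence any two triples share two elements. By Lemma 1.1, the triples contain a common pair or lie in a four-element set.

Suppose they all contain $12$. Unless $\mathcal E$ is a two-row family, it has a pair $kk'$ disjoint from $12$. By (F2) the triples are exactly $12k$ and $12k'$, with apexes $k$ and $k'$. The only other possible pair is $12$, so $\mathcal E$ is exceptional.

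Otherwise, by (F4), we may take the triples to be $123,124,134$. Some pair avoids 1 and meets all three, so it is $23$ up to symmetry. Then $124$ has apex 2 and $134$ has apex 3. The only other possible pair is $14$. □

## 2 Complexity

We give a tractable reformulation for each of the four classes. These reformulations are also the basis of Section 3.

**Lemma 2.1.** *For a star, $L$ is defined by integer combinations of the equations in which every column has $\ell_1$-norm 2.*

*Proof.* Keep $R_i$ for $i\ne1$, and replace $R_0,R_1$ by $R_0-R_1$ and $R_0+R_1-R(M-1)$. For $i,j\neq1$, the variables $y_{1ij},y_{1i},x_i,u_i,x_1,u_1,z$ have the coefficients
$$(0,0),\ (-1,0),\ (1,0),\ (0,-1),\ (0,2),\ (-1,1),\ (-1,-1)$$
in the two new rows. They have $2,1,1,1,0,0,0$ ones in the remaining rows. □

Next, introduce a variable $t$ by an equation $R_t:\ \pi v=t$ with $\pi$ integral. A *network form* is a system $Nv=g+th$ that is equivalent to $R_0,\dots,R_m,R_t$ and consists of integer combinations of them. Here $N$ must be the node-arc incidence matrix of a connected digraph, and the entries of $g$ and of $h$ must sum to zero. Obtaining total unimodularity by fixing linear forms is the idea behind the affine TU decompositions of [5].

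**Lemma 2.2.** *Two-row families and clusters have network forms.*

*Proof.* For a two-row family, put $K:=M\setminus\{1,2\}$ and omit the variables of absent columns. Let the first line below be $R_t$. The next lines are $R_0-R_t$, $R_1-R_t$, $R_2-R_t$ and $-R_k$. The last is the negative sum of all others.

$$\begin{array}{lrcl}
\tau:& x_1+x_2+y_{12}+\sum_{k\in K}y_{12k}&=&t\\
0:& x(K)-y_{12}-z&=&b_0-t\\
1:& \sum_{k\in K}y_{1k}+u_1-x_2&=&b_1-t\\
2:& \sum_{k\in K}y_{2k}+u_2-x_1&=&b_2-t\\
k\in K:& -x_k-u_k-y_{1k}-y_{2k}-y_{12k}&=&-b_k\\
\sigma:& z-u_1-u_2+u(K)&=&b(K)-b_0-b_1-b_2+2t
\end{array}\tag{2}$$

Each variable occurs once with each sign, and the digraph is connected.

For a cluster, let $\omega$ be the common value of $\omega_S$, take $C$ from Lemma 1.1, and let $R_t$ be $y(\mathcal E)=t$. Use the equations

$$R_i-R_t\ \ (i\in C),\qquad R_i\ \ (i\in M\setminus C),\qquad \omega R_t-R_*,\qquad \pm R_t.\tag{3}$$

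The last sign is minus if the members are of the form $C$ or $C+i$, and plus otherwise. Every column has at most one $+1$, at most one $-1$, and no other nonzero entry. Adding the negative sum of (3) as a root node gives a network form. □

**Lemma 2.3.** *If $\mathcal E$ is exceptional, all maximal minors of the coefficient matrix $B$ of $R_0,\dots,R_m$ have absolute value at most 2.*

*Proof.* A row $k\ge5$ meets only the columns $e_0+e_k$ and $e_k$ of $x_k$ and $u_k$. Subtract the second from the first if both are used, and expand along row $k$. Then expand along all signed unit columns. What remains is a minor of the matrix $B'$ with rows $0,\dots,4$ and column supports
$$01,\ 02,\ 03,\ 04,\ 14,\ 23,\ 0123,\ 0124,\ 0134.$$
Every 0-1 matrix of order at most 3 satisfies the bound.

*Order 5.* The vectors $-01,-23,02,14,03$ have determinant $\pm2$. In this basis, $04$, $-0123$, $0124$ and $0134$ have coordinates $11111$, $11000$, $00110$ and $00011$. These form an interval matrix, which is totally unimodular. So all minors of order 5 are $0$ or $\pm2$.

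*Order 4.* Suppose a submatrix has determinant at least 3 in absolute value. By the bound for order 3, each column has at least two ones, and any two columns differ in at least two places. No column consists of ones only. Otherwise, subtracting the first row from the others reduces the determinant to a 0-1 determinant of order 3, up to column signs.

Thus the columns have two or three ones, and a column with two ones covers every row missed by a column with three. If all have two ones, we have a graph on four nodes, and the determinant is at most 2 in absolute value. Four columns with three ones are not available in $B'$. Two or three of them leave too few choices for the other columns.

So exactly one column has three ones, and it misses a row $i\in\{2,3,4\}$. The other three come from two-element supports containing $i$. But $B'$ has only two such supports. □

**Theorem 2.4.** *If $\mathcal E$ avoids* (F1)–(F4)*, is a two-row family, or is a cluster, then linear optimization over $P$ takes polynomial time.*

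*Proof.* By Lemma 1.2 it suffices to treat $\bar\ell\le2$ and the four classes. For $\bar\ell\le2$ and for stars, use the theorem of Edmonds and Johnson. In a network form, fixing an integer $t$ gives a minimum cost flow problem. The optimal value is convex in real $t$, so it suffices to try the floor and the ceiling of its value at an optimum over $L$.

In the exceptional case, eliminate the slacks. By Lemma 2.3, the resulting inequality system has full column rank and maximal minors of absolute value at most 2. Such integer programs are solvable in polynomial time [3]. □

## 3 Polyhedral Studies

We begin with network forms, then prove the characterization for parity inequalities, and finally turn to long columns. The first lemma is an explicit instance of the principle that split cuts come from basic relaxations [1, 6]. Related convex hull results appear in [4, 8]. A node set $W$ is a *shore* if both $W$ and its complement induce connected subgraphs.

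**Lemma 3.1.** *Given a network form, $P$ is described by $L$ and the following inequalities. For each shore $W$ with $q:=h(W)\ge2$ and $q\nmid g(W)$, add the equations of $W$, substitute $t=\pi v$, and take* (1) *with modulus $q$.*

*Proof.* For integers $k$, the slice $L_k:=\{v\ge0:Nv=g+kh\}$ has integer vertices, so it lies in $P$. Let $v\in L$ satisfy the inequalities. We may assume $\pi v=k+\varphi$ with $k\in\mathbb Z$ and $0<\varphi<1$. It suffices to find $v'$ with
$$0\le v'\le v,\qquad Nv'=\varphi\,(g+(k+1)h),$$
because then $v'/\varphi\in L_{k+1}$ and $(v-v')/(1-\varphi)\in L_k$.

For a node set $W$, let $v^+$ and $v^-$ be the total values of $v$ on its outgoing and incoming arcs. Put $q:=h(W)$ and $r:=g(W)+(k+1)q$. Then
$$v^+-v^-=r-q+\varphi q.\tag{4}$$
By the flow feasibility theorem of Gale and Hoffman [13, Chapter 11], $v'$ exists if and only if $v^+\ge\varphi r$ for every $W$. Shores suffice, since each cut condition is a sum of conditions for shores.

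The condition is clear if $r\le0$, and it follows from (4) if $r\ge q$. Otherwise $q\ge2$ and $r=g(W)\bmod q$. Eliminating $\varphi$ by (4) turns the condition into
$$\frac{v^+}{r}+\frac{v^-}{q-r}\ge1 .$$
This is (1), since modulo $q$ the aggregated equation has coefficient $1$ on outgoing arcs, $-1$ on incoming arcs and $0$ elsewhere. □

**Complete description for two-row families.**

**Theorem 3.2.** *For a two-row family and any right hand sides, $P$ is described by $L$, the parity inequalities, and the inequalities* (1) *of modulus 3 for*
$$R_0+R_1+R_2-R(I),\qquad I\subseteq M\setminus\{1,2\}.$$
*In particular, $L$ has Chvátal rank at most one. If $\mathcal E$ avoids* (F3)*, then $P=L_{1/2}$.*

*Proof.* In (2) we have $h(W)\le3$, with equality only if the complement of $W$ is $\{0,1,2\}\cup I$ for some $I\subseteq K$. Lemma 3.1 gives the description. For modulus 3 we may negate the equation so that $r=2$. Then (1) is the Gomory fractional cut $\sum_j(\rho_j/3)v_j\ge2/3$.

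Suppose such a $W$ is a shore. The nodes $\tau$ and $\sigma$ are not adjacent, so $12k\in\mathcal E$ for some $k\in K\setminus I$. The nodes $0,1,2$ are pairwise nonadjacent, so $1k',2k''\in\mathcal E$ for some $k',k''\in I$. These three sets form (F3). □

**Corollary 3.3.** *For $m=3$ and any right hand sides, $P$ is described by $L$ and*
$$y(\mathcal E)\le\Big\lfloor\frac{b(M)-b_0}{2}\Big\rfloor,\qquad y_{ij}-x_k\le\Big\lfloor\frac{b_i+b_j-b_0}{2}\Big\rfloor\quad(\{i,j,k\}=M),$$
*where variables of absent columns are read as zero.*

*Proof.* Theorem 3.2 gives $P=L_{1/2}$. The listed cuts come from $R(I)-R_0$ with $|I|\ge2$. The other nontrivial $\{0,\frac12\}$-cuts are
$$y(\mathcal E)\le\Big\lfloor\frac{b(M)}2\Big\rfloor,\quad y_{ij}+y_{123}\le\Big\lfloor\frac{b_i+b_j}2\Big\rfloor,\quad x(M)+y_{123}\ge\Big\lceil\frac{b_0}2\Big\rceil,\quad x_j+x_k\ge\Big\lceil\frac{b_0-b_i}2\Big\rceil .$$
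The first is dominated by a listed cut. For the other three, $L$ already gives the bounds $\min(b_i,b_j)$, $b_0$ and $\max(0,b_0-b_i)$. □

**The characterization.** One class from Lemma 1.2 remains. We follow the idea of Veselov and Chirkov [14] that, when minors are bounded by 2, integer optima lie on edges through a fractional optimum.

**Lemma 3.4.** *If $\mathcal E$ is exceptional, then $P=L_{1/2}$ for all right hand sides.*

*Proof.* A row with $b_i=0$ can be deleted together with its variables. If $i\le4$, the remaining family lives on three rows and Theorem 3.2 applies. So assume $b_i\ge1$ for all $i\in M$.

Let $\bar v\in L_{1/2}$ and let $w$ be any objective. It suffices to find $\hat v\in P$ with $w\hat v\le w\bar v$. Let $v^*$ be a vertex minimizing $w$ over $L$. We may assume that it is fractional. Let $J$ be its support, and let $G$ be the quotient of $\mathbb Z^{m+1}$ by the lattice of the columns of $B$ in $J$. Write $[j]$ for the class of column $j$ and $\gamma$ for the class of $(b_0,b)$.

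The element $\gamma$ is nonzero and has finite order. The torsion subgroup of $G$ embeds in the quotient by any basis of $B$ extending $J$. Hence Lemma 2.3 gives $G\cong\mathbb Z^d\oplus\mathbb Z_2$ with $\gamma=(0,1)$, and $v^*$ is half-integral. Every homomorphism $\chi:G\to\mathbb Z_2$ with $\chi(\gamma)=1$ corresponds to a sum of rows with odd right hand side, so
$$\sum_{j:\ \chi[j]=1}\bar v_j\ge1.\tag{5}$$

*Corrections.* Call a set $Q$ of columns outside $J$ a *correction* if its classes sum to $\gamma$ and are minimally linearly dependent in $G\otimes\mathbb R$. It determines an integer solution $v^Q$ of the equations that equals the incidence vector of $Q$ outside $J$.

The difference $v^Q-v^*$ spans the kernel of the columns $J\cup Q$. By Cramer's rule and Lemma 2.3, ratios of its nonzero entries have absolute value $\frac12$, 1 or 2. It has an entry 1 and a fractional entry, and the latter must be $\pm\frac12$. So all its entries are at least $-1$. Since $v^*$ is positive on $J$ and $v^Q$ is integral, we get $v^Q\ge0$, and thus $v^Q\in P$.

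We will find nonnegative weights on corrections, of total at least 1, that load each $j\notin J$ by at most $\bar v_j$. Scale them to total 1 and let $\hat v$ be the corresponding combination of the $v^Q$. Then $\bar v-\hat v$ lies in the kernel of $B$ and is nonnegative outside $J$. It is therefore a feasible direction at $v^*$, and $w\hat v\le w\bar v$ follows.

*Case $d\le1$.* For $d=0$, use the single columns of class $\gamma$ and (5). For $d=1$, a column with first coordinate $a\neq0$ extends $J$ to a basis of determinant $\pm2a$, so $a=\pm1$. Let $s,p_0,p_1,n_0,n_1$ be the total values of $\bar v$ on the classes
$$(0,1),\ (1,0),\ (1,1),\ (-1,0),\ (-1,1).$$
The equations give $p_0+p_1=n_0+n_1$, and (5) gives $s+p_0+n_0\ge1$ and $s+p_1+n_1\ge1$. Corrections with one or two columns can be packed with total weight
$$s+\min(p_0,n_1)+\min(p_1,n_0).$$
Since $p_0\le n_1$ is equivalent to $n_0\le p_1$, this weight is one of those two sums, and so at least 1.

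*Case $d\ge2$.* For each $k\ge5$, the set $J$ contains $x_k$ or $u_k$. Factoring out one of them that lies in $J$ turns the other into $\pm e_0$. We are left with $\mathbb Z^5$ and $5-d\le3$ independent columns of $J$. Up to sign they are 0-1 vectors, and they cover rows $1,\dots,4$.

As $G$ has 2-torsion, these columns are dependent modulo 2. So there are three of them, with supports $X\cup Y$, $Y\cup Z$, $X\cup Z$ for disjoint sets $X,Y,Z$, which are nonempty by independence. They are therefore columns of $B'$ and have even size. Thus $|X|,|Y|,|Z|$ have equal parity and sum 4 or 5, so they are $1,1,3$. In $B'$ the only such choice is $0124,\ 0134,\ 23$.

In $G$ we now have $e_2=e_3=\gamma$ and $e_0+e_1+e_4=\gamma$. Hence $G=G_0\oplus\mathbb Ze_1$, where $G_0:=\langle e_0,\gamma\rangle\cong\mathbb Z\oplus\mathbb Z_2$. All classes lie in $G_0$ and have first coordinate $0$ or $\pm1$, except
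$$[u_1]=e_1,\qquad[x_4]=\gamma-e_1,\qquad[u_4]=e_4,\qquad[x_1]=[y_{123}]=\gamma-e_4.$$
Evaluating $R_1-R_4$ at $v^*$ shows $b_1=b_4$. Hence
$$\kappa:=\bar u_1-\bar x_4=\bar u_4-\bar x_1-\bar y_{123}.$$

Pair as much weight as possible of $u_1$ with $x_4$, and of $u_4$ with $x_1$ or $y_{123}$. These pairs have class $\gamma$. If $\kappa\ge0$, the rest forms pairs $\{u_1,u_4\}$ of class $\gamma-e_0$. If $\kappa<0$, it forms pairs $\{x_4,x_1\}$ and $\{x_4,y_{123}\}$ of class $\gamma+e_0$. Treat each pair as one column.

Extend each homomorphism $\chi:G_0\to\mathbb Z_2$ with $\chi(\gamma)=1$ to $G$, choosing $\chi[u_1]=0$ if $\kappa\ge0$ and $\chi[x_4]=0$ otherwise. Then no pair has two members of value 1, so (5) also holds for the merged columns. The packing from the case $d=1$ therefore applies in $G_0$.

It never combines two pairs, because the pairs not of class $\gamma$ all have the same class. Since $e_0,e_1,e_4$ are pairwise independent in $G\otimes\mathbb R$, all sets it uses are corrections. □

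**Theorem 3.5.** *For any number of rows, the following are equivalent:*

1. *$P=L_{1/2}$ for all right hand sides.*
2. *$P=L_{1/2}$ for $b=(2,\dots,2)$ and all $b_0\in\mathbb Z_+$.*
3. *$\mathcal E$ contains none of* (F1)–(F4).

*Proof.* Statement 3 implies statement 1 by Lemma 1.2. For $\bar\ell\le2$ and for stars, use the theorem of Edmonds and Johnson and Lemma 2.1. For the other two classes, use Theorem 3.2 and Lemma 3.4. Statement 1 clearly implies statement 2.

Now let $b=(2,\dots,2)$ and suppose that a configuration occurs. We choose $c$ and set $b_0=2m-c$, which is positive in each case. If $c$ is even, there are no parity inequalities and $L_{1/2}=L$. In the points below, unspecified entries of $y,u,z$ are zero, and $x$ is determined by the packing equations.

(F1) Let $|S|\ge4$ and $c=2$. The point with $y_S=2/\omega_S$ lies in $L$, while $R_*$ forces $y_S=0$ on $P$. For the remaining cases we may assume that all $\omega_S$ equal 2.

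(F2) Let the triple $T$ be disjoint from $S$, and let $c=5$. Take $y_T=\frac43$, $y_S=\frac23$ and $u_i=x_i=\frac13$ for $i\in T$. This is a version of the odd-$K_4$ example in [10]. Every parity inequality uses $R_0$, so it contains exactly one of $x_i,u_i$ for each $i\in T$. Hence the point lies in $L_{1/2}$. It also lies on the face of $L$ where $z=0$ and $u_i=0$ for $i\notin T$. Integer points of that face have $u(T)$ odd and therefore $y_T\le1$. So the point is not in $P$.

(F3) Let $T=123$, $S_1\cap T=\{1\}$, $S_2\cap T=\{2\}$ and $c=6$. Take $y_T=\frac43$ and $y_{S_1}=y_{S_2}=u_3=\frac23$. Given its support, $R_1,R_2,R_3,R_*$ determine these four values uniquely. So this is a fractional vertex of $L$.

(F4) Let $c=6$, and give $z$ and each of the four triples the value $\frac23$. The four packing rows and $R_*$ show in the same way that this is a fractional vertex. □

**Long columns.** The example for (F2) extends to the split closure.

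**Lemma 3.6.** *Let $S,S'\in\mathcal E$ be distinct, let $\Gamma\subseteq S$ have three elements, and let $U\subseteq M\setminus\Gamma$. Put $\eta:=\omega_S-|S\cap U|$ and $\eta':=\omega_{S'}-|S'\cap U|$. Then $P\ne L_s$ for some right hand sides if*

1. *$\Gamma\cap S'=\emptyset$ and $\eta'=2$, or*
2. *$\Gamma\subseteq S'$ and $|\eta'-\eta|=2$.*

*Proof.* Put $\theta=0$ in the first case and $\theta=1$ in the second, so that $\mu:=\eta'-\theta\eta=\pm2$. For a large integer $H$, set $b_i=2H$ on $\Gamma$, $b_i=4H$ elsewhere, and
$$c=b(U)+2H\eta+\mu\big(H+\tfrac12\big).$$
Let $F$ be the face of $L$ on which $z=0$, all $y$-variables except $y_S,y_{S'}$ vanish, $x_i=0$ for $i\in U$, and $u_i=0$ for $i\notin U\cup\Gamma$.

The solutions $p(k,u)$ of the equations of $F$ are parametrized by $k\in\mathbb R$ and $u\in\mathbb R^\Gamma$:
$$x_i=k-u_i\ \ (i\in\Gamma),\qquad y_{S'}=H+\tfrac12+\frac{\eta k-u(\Gamma)}{\mu},\qquad y_S=2H-k-\theta y_{S'} .$$
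For $i\notin\Gamma$, the equation $R_i$ determines the remaining one of $x_i,u_i$. For large $H$ we have $p(k,u)\in F$ whenever $0\le u_i\le k\le2$ on $\Gamma$. Since $z=0$ at these points, $b_0\ge0$.

The vector $p(k,u)$ is integral exactly when $k,u$ are integral and $\eta k-u(\Gamma)$ is odd. Thus all integer points of $F$ have $k\ge1$, and $\bar p:=p(\frac45,\frac25\mathbf 1)$ is not in $P$. We show that $\bar p\in L^\pi$ for every integer $\pi$.

For $Y\subseteq\Gamma$ put $p_Y(\lambda):=p(\lambda,\lambda\mathbf 1_Y)$. Call $Y$ *good* if $\eta-|Y|$ is odd. The four good sets give integer points $p_Y(1)$, whose average is $p(1,\frac12\mathbf 1)$. We claim that $p_Y(\frac12)\in L^\pi$ for some $Y$.

Write $\pi p(k,u)=\alpha_0+\alpha k+\sum_{i\in\Gamma}\alpha_iu_i$. All coefficients are half-integral, and $\alpha_0+\alpha_i\in\mathbb Z$ because $p(0,e_i)$ is integral. If $\alpha_0\in\mathbb Z$, then $p(0,0)\in L^\pi$ and any good $Y$ proves the claim.

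Otherwise every $|\alpha_i|$ is at least $\frac12$. The half-integers $\alpha+\sum_{i\in Y}\alpha_i$ then span an interval of length at least $\frac32$, so one has absolute value at least 1. For this $Y$, the value $\pi p_Y(\lambda)$ is an integer for some $\lambda\in[0,\frac12]$ and for some $\lambda\in[\frac12,\frac32]$. The claim follows.

If this $Y$ is good, then
$$\bar p=\tfrac25\,p_Y(\tfrac12)+\tfrac15\sum_{Y'\ne Y\text{ good}}p_{Y'}(1).$$
If not, then $\Gamma\setminus Y$ is good and
$$\bar p=\tfrac25\,p_Y(\tfrac12)+\tfrac15\,p_{\Gamma\setminus Y}(1)+\tfrac25\,p(1,\tfrac12\mathbf 1).$$
In both cases $\bar p\in L^\pi$. □

**Theorem 3.7.** *If $\mathcal E$ is a cluster, then for all right hand sides $P$ is described by $L$ and the inequalities* (1) *for*
$$R(I)-\varepsilon R_0,\qquad I\subseteq M,\quad\varepsilon\in\{0,1\},\quad2\le q\le\bar\ell+1 .$$
*If $\bar\ell\ge5$, then $P=L_s$ holds for all right hand sides if and only if $\mathcal E$ is a cluster.*

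*Proof. Sufficiency:* Apply Lemma 3.1 to (3). A shore or its complement avoids the root. After substituting for $t$, its equation is therefore $\pm(R(I')-\varepsilon R_*)$ for some $I'\subseteq M$. This has the form $\pm(R(I)-\varepsilon R_0)$. The coefficient of any $y_S$ in it differs from $-q$ by at most 1 and has absolute value at most $\bar\ell$. Hence $q\le\bar\ell+1$.

*Necessity:* Let $S$ be a largest member, so $|S|\ge5$, and let $S'$ be another member. If $|S\setminus S'|\ge3$, the first case of Lemma 3.6 applies with $U\subseteq S'$ of size $\omega_{S'}-2$. So $|S\setminus S'|\le2$, which gives $|S\cap S'|\ge3$ and $\omega_S-\omega_{S'}\in\{0,2\}$.

The second case with $U=\emptyset$ now shows $\omega_S=\omega_{S'}$. With $U=S\setminus S'$ it then shows $|S\setminus S'|\le1$. This holds for every largest $S$. A member $S''$ that is not largest is consequently contained in $S$, and so $|S''\setminus S'|\le1$ as well. □

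**Corollary 3.8.** *The equality $P=L_s$ holds for all matrices with $m$ rows and all right hand sides if and only if $m\le3$.*

*Proof.* For $m\le3$ use Theorem 3.5. For $m\ge4$ apply Lemma 3.6 with $S=1234$, $S'=\Gamma=123$ and $U=\emptyset$. □

## 4 Concluding remarks

Theorem 3.5 determines exactly which matrices admit, for all right hand sides, the kind of description found by Raack and Koster for three rows. Corollary 3.8 shows that from four rows on, no family of rank one MIR inequalities describes all two-layer cutset polytopes.

The characterizations concern a fixed matrix with varying right hand sides. They do not decide whether a single instance containing one of the configurations satisfies $P=L_{1/2}$. We also leave open the full characterization of $P=L_s$ for $\bar\ell\in\{3,4\}$. There Theorems 3.2, 3.5 and 3.7 give sufficient conditions, and Lemma 3.6 gives necessary ones.
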